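# One Energy Identity for Continuous-Time Fictitious Play

Claude

*Autonomous unpublished manuscript*

**Abstract**—Shamma and Arslan proved that two-player continuous-time fictitious play with logit responses approaches the set of equilibria in zero-sum games, in identical interest games and, under side conditions, in games where one or both players have two moves. Known proofs use a different argument for each class. We prove all of these results, without the side conditions, from one identity that uses only the chain rule. The identity is the soft-max form of an energy balance known for neural networks. It applies whenever one player's payoff vector against the opponent's response has an antiderivative, and in each class this antiderivative takes one line to write down. As a supplement, the Łojasiewicz inequality gives convergence to a single equilibrium in the same classes.

**Index Terms**—Fictitious play, logit dynamics, Lyapunov function, Nash equilibrium.

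## I. OVERVIEW

In fictitious play (FP) [5], each player responds optimally to the running average of the opponent's past moves. These averages approach equilibrium in zero-sum games [13], identical interest games [12], and nondegenerate $2\times2$ and $2\times n$ games [11], [4]. Smoothed responses are studied in [3], [7], [8]. For logit responses in continuous time, Shamma and Arslan [16] treated all four classes.

The proofs in [16] use a Lyapunov argument for zero-sum games and an integrability argument for identical interest games. Both arguments are repeated with weights for $2\times2$ games, and a version of Bendixson's criterion [10] handles $2\times n$ games. The shortest alternative we know is that of Hofbauer and Hopkins [7] (see also [8]), with one Lyapunov function for rescaled zero-sum games and another for rescaled identical interest games. A nondegenerate $2\times2$ game must then be reduced to one of these types, and $2\times n$ games still require planar dynamics. The recent study [6] of best-response dynamics likewise uses the Nash gap, the potential, and Bendixson's criterion as separate tools.

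This note replaces all of these arguments by one computation. We regard the first player's empirical frequency as a position and that player's payoff vector as a momentum. The opponent then acts as a force that depends only on the position. If this force has a potential, energy is dissipated, whatever the sign or convexity of the potential. Zero-sum and identical interest games give the same potential with opposite signs. With two moves, the position is one-dimensional, so every force has a potential. This proves Theorems 3.1, 3.2, and 4.1 of [16], without the nondegeneracy assumption of the second or the finiteness assumption of the third.

The energy comes from another field. Seung, Richardson, Lagarias, and Hopfield [15] put excitatory-inhibitory neural networks in dissipative Hamiltonian form, and Seung's lecture [14] treats both symmetric and antisymmetric networks. Formulas (5) and (6) below are the soft-max counterparts of their Hamiltonian and its dissipation law. Bailey and Piliouras [2] use a one-player mechanical description for conservative learning dynamics in zero-sum and coordination games, and payoff coordinates for $2\times n$ games appear in [4], [16]. The contribution here is the observation that this one energy balance proves every case of [16], including $2\times n$ games, whose payoffs need have no symmetry.

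Section II defines the dynamics. Section III contains the whole proof, which relies on no cited result. Section IV adds convergence to a single equilibrium, and Section V concludes.

### Notation

- $-i$ is the opponent of player $i\in\{1,2\}$.
- $\mathbf 1$ is the all-ones vector, $|\cdot|$ is the Euclidean norm, and $\log$ acts componentwise.
- $\Delta(n)$ is the probability simplex in $\mathbb R^n$.
- $\mathcal H(s)=-s^T\log s$ is the entropy. With $0\log0=0$, it is continuous on $\Delta(n)$.
- $L(u)=\log\sum_k e^{u_k}$, and $\sigma=\nabla L$ is the soft-max function. Thus $\sigma(u)$ is a positive probability vector, and $\log\sigma(u)=u-L(u)\mathbf 1$.

## II. FICTITIOUS PLAY SETUP

### A. Static Game

Player $i$ chooses $p_i\in\Delta(m_i)$ and has utility

$$p_i^TM_ip_{-i}+\tau\mathcal H(p_i),\qquad \tau>0.$$

The unique best response is $\beta_i(p_{-i})=\sigma(M_ip_{-i}/\tau)$. An *equilibrium* is a Nash equilibrium of this smoothed game, that is, a pair with $p_i=\beta_i(p_{-i})$ for both $i$. As in [16], the game is *zero-sum* if $M_1=-M_2^T$ and has *identical interests* if $M_1=M_2^T$.

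Replacing each $M_i$ by $M_i/\tau$ preserves every hypothesis below, so we take $\tau=1$.

### B. Continuous-Time Fictitious Play

The empirical frequencies $q=(q_1,q_2)$ start in $X=\Delta(m_1)\times\Delta(m_2)$ and obey

$$\dot q_1=\beta_1(q_2)-q_1,\qquad \dot q_2=\beta_2(q_1)-q_2. \tag{1}$$

The right side is smooth and globally Lipschitz, so solutions exist for all $t\ge0$. They satisfy

$$q_i(t)=e^{-t}q_i(0)+\int_0^te^{s-t}\beta_i(q_{-i}(s))\,ds.$$

Hence $q(t)$ stays in $X$ and has positive entries for $t>0$. Since $X$ is compact, $\dot q$ and $\ddot q$ are bounded.

The conclusion of each theorem in [16] is

$$\lim_{t\to\infty}\big(q_i(t)-\beta_i(q_{-i}(t))\big)=0,\qquad i=1,2. \tag{2}$$

By (1), this says that $\dot q\to0$. It implies that every limit point of $q$ is an equilibrium.

## III. CONVERGENCE PROOF FOR ZERO-SUM, IDENTICAL INTEREST, AND $2\times n$ GAMES

Call a $C^1$ function $\Psi:\mathbb R^{m_1}\to\mathbb R$ a *response potential* if it is an antiderivative of $M_1\beta_2$ along the simplex:

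$$v^T\nabla\Psi(x)=v^TM_1\beta_2(x)\qquad\text{whenever }x\in\Delta(m_1),\ \mathbf 1^Tv=0. \tag{3}$$

Given such a function, define the payoff vector and the energy by

$$u=M_1q_2, \tag{4}$$

$$E=L(u)-q_1^Tu-\Psi(q_1)-2\mathcal H(q_1). \tag{5}$$

**Lemma 3.1:** If a response potential exists, then every solution of (1) satisfies (2).

*Proof:* By (1),

$$\sigma(u)-q_1=\dot q_1,\qquad M_1\beta_2(q_1)=\dot u+u,\qquad \mathbf 1^T\dot q_1=0.$$

For $t>0$, the chain rule therefore gives

$$
\begin{aligned}
\tfrac{d}{dt}\big(L(u)-q_1^Tu\big)&=\dot q_1^T(\dot u-u),\\
\tfrac{d}{dt}\Psi(q_1)&=\dot q_1^T(\dot u+u),\\
\tfrac{d}{dt}\mathcal H(q_1)&=-\dot q_1^T\log q_1 .
\end{aligned}
$$

The terms in $\dot u$ cancel, leaving $\dot E=-2\dot q_1^T(u-\log q_1)$. Since $u$ and $\log\sigma(u)$ differ by a multiple of $\mathbf 1$,

$$\dot E=-2\big(\sigma(u)-q_1\big)^T\big(\log\sigma(u)-\log q_1\big)\le-2|\dot q_1|^2. \tag{6}$$

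The inequality holds term by term, because $\log$ has slope at least $1$ on $(0,1]$.

The function $E$ is continuous on $X$, hence bounded, so $|\dot q_1|^2$ is integrable on $(0,\infty)$. An integrable function with bounded derivative tends to zero. Thus $\dot q_1\to0$.

Finally, differentiating (1) gives

$$\ddot q_2=-\dot q_2+\nabla\beta_2(q_1)\,\dot q_1, \tag{7}$$

where the Jacobian $\nabla\beta_2$ is bounded. This is an exponentially stable linear equation for $\dot q_2$ whose input tends to zero. Thus $\dot q_2\to0$. ∎

### A. Zero-Sum and Identical Interest Games

**Theorem 3.1:** If $M_1=cM_2^T$ for some real $c$, then every solution of (1) satisfies (2).

*Proof:* The function $\Psi(x)=cL(M_2x)$ has gradient $cM_2^T\sigma(M_2x)=M_1\beta_2(x)$. Apply Lemma 3.1. ∎

The values $c=\pm1$ give [16, Th. 3.1].

### B. Games in Which a Player Has Two Moves

**Theorem 3.2:** If $m_1=2$, then for arbitrary $m_2$, $M_1$, and $M_2$, every solution of (1) satisfies (2).

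*Proof:* Let $N=(1,-1)^T$. In (3) we have $x=(x_1,1-x_1)^T$ and $v=v_1N$, so

$$\Psi(x)=\int_0^{x_1}N^TM_1\beta_2\big((s,1-s)^T\big)\,ds$$

is a response potential. Apply Lemma 3.1. ∎

This contains [16, Th. 3.2], which also assumes $m_2=2$ and $(N^TM_1N)(N^TM_2N)\neq0$. It also contains [16, Th. 4.1], which assumes finitely many equilibria. All the theorems of [16] are now proved.

## IV. CONVERGENCE TO A SINGLE EQUILIBRIUM

If the equilibria are finite in number, (2) already forces $q(t)$ to converge, since its set of limit points is connected. The energy (5) gives convergence without counting equilibria. This goes beyond the statements in [16] and uses one cited result.

**Lemma 4.1 (Łojasiewicz [9]):** If $W$ is real analytic near a point $\bar q$ of a Euclidean space, then there are $C>0$ and $\theta\in(0,1)$ such that

$$|W(q)-W(\bar q)|^\theta\le C|\nabla W(q)|$$

for all $q$ near $\bar q$.

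**Theorem 4.1:** If $M_1=cM_2^T$ for some real $c$, or if $m_1=2$, then every solution of (1) converges to a single equilibrium.

*Proof:* Write $f=(f_1,f_2)$ for the right side of (1). Choose $k\ge1$ that bounds the operator norm of $\nabla\beta_2$ on $\Delta(m_1)$. With $\Psi$ as in Section III, the function

$$W=E+k^{-2}|f_2|^2$$

is analytic in the relative interior of $X$. By (7), $\frac{d}{dt}|\dot q_2|^2\le-|\dot q_2|^2+k^2|\dot q_1|^2$. Together with (6), this gives

$$\dot W\le-k^{-2}|\dot q|^2. \tag{8}$$

Let $\bar q$ be a limit point of the solution. It is an equilibrium by Section III, and hence lies in the relative interior of $X$. Subtract a constant so that $W(\bar q)=0$. Then $W(q(t))$ decreases to $0$. If it reaches $0$ in finite time, (8) shows that $q$ is constant thereafter. We may therefore assume that it stays positive.

Take all gradients within the affine hull of $X$. Up to multiples of $\mathbf 1$,

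$$\nabla_{q_1}E=2\big(\log q_1-\log\beta_1(q_2)\big)-M_1f_2,\qquad \nabla_{q_2}E=M_1^Tf_1.$$

Near $\bar q$, both are $O(|f|)$, as is the gradient of $|f_2|^2$. By Lemma 4.1, $|W|^\theta\le C'|f|$ on a ball of some radius $r>0$ about $\bar q$.

We finish with the standard length estimate of Łojasiewicz (see also [1]). While $q(t)$ is in this ball, (8) gives

$$-\tfrac{d}{dt}W^{1-\theta}\ge\gamma|\dot q|,\qquad \gamma=\frac{1-\theta}{k^2C'}.$$

Choose $t_0>0$ with $|q(t_0)-\bar q|+W(q(t_0))^{1-\theta}/\gamma<r$. The distance traveled from $t_0$ until any first exit from the ball is at most $W(q(t_0))^{1-\theta}/\gamma$, so no exit occurs. The trajectory thus has finite length and converges to $\bar q$. ∎

## V. CONCLUDING REMARKS

For zero-sum games alone, or identical interest games alone, the computations in [7], [8] are about as short as Lemma 3.1. The saving is that one computation now does the work of both, and also replaces the classification of $2\times2$ games and the planar theory.

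Both classical Lyapunov functions can in fact be read off from $E$. For $c=\pm1$, let $E'$ be the energy with the players exchanged.

- If $c=1$, then $-(E+E')/2$ is the potential $q_1^TM_1q_2+\mathcal H(q_1)+\mathcal H(q_2)$.
- If $c=-1$, then $(E+E')/2=V_1+V_2$, where $V_i=q_i^T(\log q_i-\log\beta_i(q_{-i}))$ is the gain of player $i$ from switching to the best response.

In the second case, the identity in (6) and the nonnegativity of relative entropy give $\dot V_1+\dot V_2\le-(V_1+V_2)$. So the exponential decay obtained in the zero-sum proof of [16] is recovered as well.

Like those of [16], the results here concern the differential equation (1) with $\tau>0$. They make no assertion about $\tau=0$ or about the stochastic discrete-time process, for which see [3], [8].

## REFERENCES

[1] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, pp. 531–547, 2005.

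[2] J. P. Bailey and G. Piliouras, "Multi-agent learning in network zero-sum games is a Hamiltonian system," arXiv:1903.01720, 2019.

[3] M. Benaïm and M. W. Hirsch, "Mixed equilibria and dynamical systems arising from fictitious play in perturbed games," *Games Econ. Behavior*, vol. 29, pp. 36–72, 1999.

[4] U. Berger, "Fictitious play in $2\times n$ games," *J. Econ. Theory*, vol. 120, pp. 139–154, 2005.

[5] G. W. Brown, "Iterative solution of games by fictitious play," in *Activity Analysis of Production and Allocation*, T. C. Koopmans, Ed. New York: Wiley, 1951, pp. 374–376.

[6] A. Ghosh, "Continuous best-response dynamics in concave games," arXiv:2612.39751, 2026.

[7] J. Hofbauer and E. Hopkins, "Learning in perturbed asymmetric games," *Games Econ. Behavior*, vol. 52, pp. 133–152, 2005.

[8] J. Hofbauer and W. H. Sandholm, "On the global convergence of stochastic fictitious play," *Econometrica*, vol. 70, pp. 2265–2294, 2002.

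[9] S. Łojasiewicz, *Ensembles semi-analytiques*. Bures-sur-Yvette, France: IHES, 1965.

[10] C. C. McCluskey and J. S. Muldowney, "Stability implications of Bendixson's criterion," *SIAM Rev.*, vol. 40, pp. 931–934, 1998.

[11] K. Miyasawa, "On the convergence of the learning process in a $2\times2$ non-zero-sum two-person game," Princeton Univ., Tech. Rep. 33, 1961.

[12] D. Monderer and L. S. Shapley, "Fictitious play property for games with identical interests," *J. Econ. Theory*, vol. 68, pp. 258–265, 1996.

[13] J. Robinson, "An iterative method of solving a game," *Ann. Math.*, vol. 54, pp. 296–301, 1951.

[14] H. S. Seung, "Hamiltonian dynamics and neural networks," lecture slides for 9.641J, *Introduction to Neural Networks*, MIT OpenCourseWare, 2005.

[15] H. S. Seung, T. J. Richardson, J. C. Lagarias, and J. J. Hopfield, "Minimax and Hamiltonian dynamics of excitatory-inhibitory networks," in *Advances in Neural Information Processing Systems 10*, 1998, pp. 329–335.

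[16] J. S. Shamma and G. Arslan, "Unified convergence proofs of continuous-time fictitious play," *IEEE Trans. Automat. Contr.*, vol. 49, pp. 1137–1142, 2004.
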